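# Lower Bounds for Combinatorial Walrasian Equilibrium with Item-Price and Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial Walrasian equilibrium (CWE), a seller packages the items into bundles and prices them so that every buyer receives a favorite collection of bundles. Feldman, Gravin and Lucier showed that any allocation can be turned into a CWE with half its welfare. Their algorithm asks demand queries about repackaged markets, and they asked how much power such queries add.

We show that, for general monotone valuations, their theorem fails almost completely without these queries. We construct markets with $n$ identical buyers and polynomially many items in which a nearly optimal allocation is known in advance. For any fixed $\varepsilon>0$, finding a CWE within a factor $n^{1-\varepsilon}$ of its welfare takes $2^{n^{\Omega(1)}}$ value and item-price demand queries, even with randomization. A factor $n$ is trivial. For welfare maximization with $m$ items and no equilibrium constraint, we separate the two kinds of demand query by a factor $m^{1/2-\varepsilon}$, which is essentially the largest possible.

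We also study submodular valuations accessed by value queries only, where welfare can be approximated within a constant. Here polynomially many queries cannot find a CWE within a factor $m^{1-\varepsilon}$ deterministically, or $m^{1/3-\varepsilon}$ with randomization.

## 1 Introduction

A central aim of algorithmic market design is to separate optimization from economics. One would like to compute a good allocation by any available method, and then find prices under which the participants accept it, or accept something nearly as good. Whether this is possible depends on what the designer may ask the participants. The standard questions are the *value query*, which asks what a set is worth, and the *demand query*, which posts item prices and asks for a favorite set.

This paper shows that, with the standard questions, the second step can be far harder than the first.

**Background: Combinatorial Walrasian Equilibrium.** Stable item prices can lose a polynomial factor of the welfare, even with two submodular buyers [12]. Feldman, Gravin and Lucier [11] avoid this loss by letting the seller partition the items into indivisible bundles and withhold some of them. For arbitrary monotone valuations, they convert any allocation $\mathbf Y$ into a CWE with at least half the welfare of $\mathbf Y$, in polynomial time.

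**The Question: Bundled Demand Queries.** Their algorithm repeatedly merges bundles and asks for demands in the resulting reduced market. We call these *bundled* demand queries. They argue that demand queries are needed because verifying stability is a demand problem. That argument does not limit a seller who *searches* for an equilibrium, since he may choose one that is easy to verify. Nor does it say which kind of demand query is needed.

The fifth open problem of [11] asks what bundled queries add. The fourth asks for a polynomial-time process that needs no initial allocation, and singles out submodular valuations.

**Our Results.** Selling all items as one bundle gives a CWE within a factor $\min\{n,m\}$ of the optimal welfare, using one value query per buyer. Our main result is that ordinary demand queries cannot improve the exponent of $n$. Throughout, $\varepsilon>0$ is a constant.

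**Result 1 (equilibria from item prices):** For general monotone valuations, a randomized algorithm that is given a $(1+o(1))$-approximate allocation needs $2^{n^{\Omega(1)}}$ value and item-price demand queries to find an $n^{1-\varepsilon}$-approximate CWE.

Bundled queries give a factor $2+o(1)$ on the same markets. Our bound persists if queries may contain any number of bundles of at most $n$ items, together with $n^\delta$ arbitrary bundles, for a small constant $\delta>0$. It also persists if buyers divide the value of every deviation by $n^\delta$. The hard markets have identical buyers and admit a fully efficient CWE, so the loss is purely informational. Since revenue is at most welfare, the logarithmic revenue guarantee of [11] fails with ordinary queries too.

Bundled queries also help when no equilibrium is required.

**Result 2 (allocations from item prices):** There is a class of monotone valuations for which one bundled query per buyer finds an optimal allocation, while an $m^{1/2-\varepsilon}$-approximation needs $2^{m^{\Omega(1)}}$ value and item-price demand queries.

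Item-price queries always give an $O(\sqrt m)$-approximation [3], so this exponent is optimal.

Both constructions use complements. For submodular valuations we prove lower bounds against value queries, which suffice to approximate welfare within $e/(e-1)$ [18].

**Result 3 (submodular valuations):** With polynomially many value queries, no deterministic algorithm finds an $m^{1-\varepsilon}$-approximate CWE, and no randomized algorithm finds an $m^{1/3-\varepsilon}$-approximate CWE with constant probability.

Results 1 and 2 answer the fifth problem of [11] for general valuations. Result 3 answers the submodular case of the fourth negatively in the value-query model. We do not settle the power of item-price demand queries for complement-free valuations, and we do not narrow the existential gap between $3/2$ and $2$ left in [11].

**Our techniques.** For Result 1 we hide a profitable union of bundles behind public *decoys*. At any fixed item prices, with high probability, a decoy is as valuable as the hidden union and cheaper, so the query reveals nothing. The seller could respond by allocating decoys. We build them from lines of a projective plane, so that few can be allocated together. We then hide unions of decoys behind a second layer of decoys, and continue until only one buyer can be served.

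For Result 3 we use a *discount cascade*. A seller who cannot rule out a hidden bargain for some buyer must match it with a much larger bundle at the same price. These discounted bundles form possible hidden bargains for the next group of buyers. The discounts multiply, so buyers with a negligible share of the welfare can destabilize the entire market.

**Related Work.** Feldman and Lucier [13] and Dobzinski et al. [6] study CWE with market clearance. Our lower bounds apply to that stronger notion as well. Value-query algorithms for single-minded and superadditive buyers appear in [13].

The closest work on queries is by Blumrosen and Nisan [3], who compare item prices with arbitrary bundle prices, and by Nisan and Segal [16], who separate demand queries from general communication. Badanidiyuru, Dobzinski and Oren [1] prove demand-query lower bounds by showing that each query excludes few hidden sets, and we follow that general plan. The use of intersecting random sets to limit welfare is familiar from communication lower bounds [17].

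Submodular demand is hard to approximate [10], although posted-price mechanisms keep their guarantees under a bicriteria approximation [4]. Hardness results for other equilibrium notions appear in [2, 7]. Result 3 parallels the separations between truthful mechanisms and algorithms [5, 8, 9]. Its basic gadget is a hidden-set function in the tradition of [14, 15]. The product form of the gadget, and the idea of amplifying a gap over many levels, have precedents in Dughmi and Vondrák [9]. Their amplification runs through different reports of one bidder, whereas ours runs through prices paid by different buyers in one outcome.

## 2 Model and preliminaries

There are $n$ buyers and a set $M$ of $m$ items. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. An allocation $\mathbf X$ consists of disjoint sets $X_1,\dots,X_n$. Its welfare is $\mathsf{SW}(\mathbf X)=\sum_i v_i(X_i)$, and $\mathsf{OPT}$ is the largest possible welfare.

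An *outcome* adds prices $p_i\ge0$, with $p_i=0$ if $X_i=\emptyset$. For $I\subseteq[n]$, write $X_I=\bigcup_{i\in I}X_i$ and $p(I)=\sum_{i\in I}p_i$. For $0<\alpha\le1$, the outcome is *$\alpha$-stable* if
$$v_i(X_i)-p_i\ \ge\ \alpha\, v_i(X_I)-p(I)\qquad\text{for all } i\in[n],\ I\subseteq[n].$$
A CWE is a $1$-stable outcome. This agrees with [11], because the unsold items can be priced prohibitively. Taking $I=\emptyset$ shows that $p_i\le v_i(X_i)$ in every $\alpha$-stable outcome.

### 2.1 Queries

A value query returns $v_i(S)$. A bundled demand query specifies a buyer, a partition of $M$, and a nonnegative price for each part. It returns a collection of parts that maximizes value minus price. We call it an *$(\ell,s)$-query* if at most $\ell$ parts have more than $s$ items. An item-price demand query is a $(0,1)$-query.

The oracle breaks ties toward fewer parts, and then by a fixed order. For a finite family of valuations, this is the same as adding a tiny amount to every price and returning the first maximizer. We therefore assume that all query prices are positive and that the answer depends only on the set of maximizers. We count queries and place no limit on computation.

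### 2.2 Null runs and tail bounds

Each proof compares a fixed *null* market with a *planted* one. Fix the algorithm's coins, run it on the null market, and append the value queries $v_i(X_i)$ for its output. This *null run* determines a list of queries and an output.

The planting is *undetected* if every query on the list has the same answer in the planted market. In that case the algorithm produces the same output there, with the same values. A probability bound that holds for every choice of coins also holds for the randomized algorithm.

If $Z$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, the Chernoff bounds give
$$\Pr[Z\ge t]\le(e\mu/t)^t,\quad\text{which is at most }2^{-t}\text{ if }t\ge6\mu,\tag{1}$$
$$\Pr[Z\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Z\ge2\mu]\le e^{-\mu/3}.\tag{2}$$

## 3 Equilibria from item-price queries

We first describe the market. Fix an integer $D\ge4$, let $k$ be a large integer, and put
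$$T=k^D,\qquad n=T^D,\qquad N_r=T^r,\qquad w_r=k^{3r}\qquad(0\le r\le D).$$
Choose a prime $P\in[2n^2,4n^2]$, and let $Q$ be the point set of the projective plane of order $P$. Any two lines meet. A uniformly random line contains a given point with probability $(P+1)/(P^2+P+1)\le1/P$.

The items form $n$ disjoint *blocks*, each a copy of $Q^D$. Thus $m=O(n^{4D+1})$. A *level-$r$ piece* of a block is a set
$$\lambda_1\times\dots\times\lambda_r\times Q^{D-r},$$
where the $\lambda_i$ are lines. The level-$0$ piece is the whole block. Any two pieces of one block intersect, so **disjoint sets cannot both contain pieces of the same block**.

For each $r=1,\dots,D$, place each block in a hidden set $H_r$ independently with probability $k/(6N_r)$. All buyers have the same valuation $v_H$. The value $v_H(S)$ is the largest $w_r$ granted by the following rules, or $0$ if neither applies.

- *Public rule* $(0\le r\le D)$: $S$ contains level-$r$ pieces of at least $N_r$ blocks.
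- *Hidden rule* $(1\le r\le D)$: $S$ contains level-$(r-1)$ pieces of at least $k$ blocks of $H_r$.

The null valuation $v_0$ uses only the public rule. Both valuations are monotone, and $v_0\le v_H$. The allocation $\mathbf Y$ gives one block to each buyer.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for infinitely many $n$. There is a distribution over markets with $n$ identical monotone valuations and $\mathrm{poly}(n)$ items, and a fixed allocation $\mathbf Y$, such that:*

1. *$\mathsf{SW}(\mathbf Y)=n$, and $\mathsf{OPT}=(1+o(1))n$ with probability $1-o(1)$.*
2. *Any randomized algorithm making at most $2^{n^\delta}$ value queries and $(n^\delta,n)$-queries outputs an $n^{-\delta}$-stable outcome of welfare at least $n^\varepsilon$ with probability $o(1)$.*

*Proof.* Take the market above with $D>4/\varepsilon$ and $\delta=1/(2D^2)$. Then $n^\delta=\sqrt k$.

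A single block has value $1$, so $\mathsf{SW}(\mathbf Y)=n$. In any allocation, at most $n/N_r$ buyers satisfy the public rule for $w_r$, and at most $|H_r|/k$ satisfy the hidden rule. Hence
$$0\le\mathsf{OPT}-n\le\sum_{r=1}^D w_r\Big(\frac n{N_r}+\frac{|H_r|}k\Big).$$
Since $w_r/N_r\le k^{-r}$, the right side has expectation $O(n/k)$. Markov's inequality gives part 1.

For part 2, we first show that queries rarely detect the hidden rule. Consider a partition of $M$ with prices in $[0,\infty]$, in which every part of positive finite price has at most $n$ items. Its *cost function* $c(S)$ is the total price of the parts that meet $S$. This function is monotone and subadditive.

**Lemma 1.** *Fix a cost function $c$. With probability at least $1-D2^{-k}$, for every $S$ with $c(S)<\infty$ and $v_H(S)>v_0(S)$ there is a set $S'$ with*
$$v_0(S')\ge v_H(S)\qquad\text{and}\qquad c(S')\le c(S)/2.$$

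*Proof.* For each $r\ge1$, rank the blocks by the cost of their cheapest level-$(r-1)$ piece, breaking ties by index. Let $\Lambda_r$ be the first $N_r$ blocks. This set does not depend on $H$, and $|\Lambda_r\cap H_r|$ has mean $k/6$. By (1), with probability at least $1-D2^{-k}$ we have $|\Lambda_r\cap H_r|<k$ for all $r$. Assume this event.

Take $S$ as in the statement. Then $v_H(S)=w_r$ by the hidden rule, for some $r$. So $S$ contains a level-$(r-1)$ piece of a block outside $\Lambda_r$. It follows that every block of $\Lambda_r$ has a level-$(r-1)$ piece of cost at most $c(S)$.

In such a piece, restrict coordinate $r$ to a random line. The result is a level-$r$ piece, and each item is retained with probability at most $1/P$. No part of infinite price meets the original piece. A part of positive finite price meets the new piece with probability at most $n/P$. Therefore some level-$r$ piece of this block costs at most $(n/P)\,c(S)$.

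Let $S'$ be the union of these pieces over the blocks of $\Lambda_r$. The public rule gives $v_0(S')\ge w_r$, and $c(S')\le(n^2/P)\,c(S)\le c(S)/2$. ∎

**Lemma 2.** *A fixed value query or $(\ell,n)$-query has different answers under $v_H$ and $v_0$ with probability at most $2^\ell D2^{-k}$.*

*Proof.* For a value query on $S$, price $S$ at $0$ and its complement at $\infty$. On the event of Lemma 1, $v_H(S)>v_0(S)$ would give a set $S'\subseteq S$ with $v_0(S')>v_0(S)$. This is impossible.

For an $(\ell,n)$-query, call a part *large* if it has more than $n$ items, and *small* otherwise. For each collection $G$ of large parts, define a cost function $c_G$ as follows. Parts in $G$ cost $0$, the other large parts cost $\infty$, and small parts keep their prices. Assume the event of Lemma 1 for all these functions, of which there are at most $2^\ell$.

Consider a collection of parts whose union $S$ satisfies $v_H(S)>v_0(S)$, and let $G$ be its large parts. Then $c_G(S)$ is the price of its small parts. Take $S'$ from Lemma 1, and form a new collection from $G$ and the small parts that meet $S'$. The new collection covers $S'$.

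If $c_G(S)=0$, then $S'\subseteq\bigcup G\subseteq S$, because query prices are positive. This contradicts $v_0(S')>v_0(S)$. So $c_G(S)>0$, and the new collection is strictly cheaper and at least as valuable.

Thus $v_H$ and $v_0$ agree on every collection that maximizes utility under $v_H$. Since $v_0\le v_H$, the two valuations have the same maximizers. ∎

Now fix the null run and its output $(\mathbf X,\mathbf p)$. By Lemma 2, the planting is detected with probability at most
$$\big(2^{\sqrt k}+n\big)\,2^{\sqrt k}\,D\,2^{-k}=o(1).$$

Say that buyer $i$ has *level $r$* if $v_0(X_i)=w_r$. If every level has fewer than $48T$ buyers, then whenever the planting is undetected the welfare is at most
$$48T\sum_{r=0}^Dw_r\le96k^{4D}=96\,n^{4/D}<n^\varepsilon.$$

Otherwise, fix a level $r$ with at least $48T$ buyers. At most one buyer has level $D$, so $r<D$. The bundles of these buyers contain level-$r$ pieces of at least $48TN_r=48N_{r+1}$ distinct blocks, and these blocks are determined by the null run. The number of them in $H_{r+1}$ has mean at least $8k$. By (2), it is at least $k$ with probability at least $1-e^{-k}$.

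Suppose this happens and the planting is undetected. Choose $k$ such blocks, and let $I$ be the level-$r$ buyers who hold their pieces. Then $|I|\le k$ and $v_H(X_I)\ge w_{r+1}$. If the outcome were $n^{-\delta}$-stable, we would have $p(I)\le kw_r$, and any level-$r$ buyer $i$ would satisfy
$$w_r\ \ge\ v_H(X_i)-p_i\ \ge\ k^{-1/2}w_{r+1}-kw_r\ =\ (k^{5/2}-k)\,w_r.$$
This is false for large $k$, which proves part 2. ∎

These markets have fully efficient equilibria. With identical buyers, an optimal allocation satisfies $v(X_I)\le\sum_{i\in I}v(X_i)$ for every $I$. Pricing each of its bundles at its value therefore gives a CWE.

## 4 Allocations from item-price queries

We now drop the equilibrium constraint. One layer of decoys suffices here. To obtain the optimal dependence on $m$, we choose the decoys at random.

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that, for infinitely many $m$, there is a distribution over markets with $m$ items, $n\ge m^{1/2-\varepsilon}$ monotone valuations and $\mathsf{OPT}=n$, with the following properties.*

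1. *One bundled demand query per buyer, on a fixed partition into parts of size at most $m^\varepsilon$, finds an optimal allocation.*
2. *Any randomized algorithm making at most $2^{m^\delta}$ value and item-price demand queries obtains welfare greater than $1$ with probability $o(1)$.*

*Proof.* Let $n$ be large and $t=\lceil n^{\varepsilon/2}\rceil$. Take $B=40n^2t^2$ blocks of $64t$ items each. Then $m=2560n^2t^3$, so $n\ge m^{1/2-\varepsilon}$ and $64t\le m^\varepsilon$.

**Claim 1.** *There is a family of sets, the decoys, such that:*

- *(a) any two decoys intersect;*
- *(b) every decoy meets at least $3B/n$ blocks;*
- *(c) for every set $Z$ of $nt$ blocks, some decoys avoid $Z$, and no item lies in more than a $1/(2nt)$ fraction of those that do.*

*Proof.* Draw $K=\lceil e^{18t}\rceil$ sets, including each item independently with probability $f=1/(8nt)$. Property (a) fails with probability at most $K^2e^{-mf^2}=K^2e^{-40t}=o(1)$.

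A set meets a given block with probability at least $1-e^{-8/n}\ge6/n$. By (2), property (b) fails with probability at most $Ke^{-3B/(4n)}=o(1)$.

For a fixed $Z$, the number of sets that avoid $Z$ has mean $\mu=K(1-f)^{64nt^2}\ge e^{2t}$. The number that also contain a given item outside $Z$ has mean $f\mu$. By (2), the first count exceeds $\mu/2$ and the second is below $2f\mu$, except with probability $2\exp(-fe^{2t}/8)$. A union bound over at most $mB^{nt}$ choices proves (c), since $4f=1/(2nt)$. ∎

Fix such a family. Assign each block to a uniformly random buyer, and let $H_i$ be the union of the blocks of buyer $i$. Set $v_i(S)=1$ if $S$ contains $H_i$ or a decoy, and $v_i(S)=0$ otherwise. In the null market only decoys count.

With probability $1-o(1)$, every $H_i$ has between $1$ and $2B/n$ blocks. The distribution in the theorem is conditioned on this event. This changes probabilities by $o(1)$, so we ignore the conditioning in the estimates below.

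For part 1, price every block at $1/(2B)$. By (b), the unique demand of buyer $i$ is $H_i$. These sets form an allocation of welfare $n$.

For part 2, consider a fixed item-price query to buyer $i$. Let $Z$ be the $nt$ most expensive blocks. Let $c>0$ be the lowest price of a block in $Z$, and let $R$ be the total price outside $Z$. Averaging in (c) gives a decoy of price at most $R/(2nt)$.

- If $R\le ntc$, this decoy costs at most $c/2$. With probability at least $1-e^{-t}$, the set $H_i$ contains a block of $Z$ and so costs at least $c$.
- If $R>ntc$, the price of $H_i$ outside $Z$, divided by $c$, is a sum of independent $[0,1]$-valued variables with mean $R/(nc)>t$. By (2), $H_i$ costs more than $R/(2n)$ with probability at least $1-e^{-t/8}$.

In both cases, with probability at least $1-e^{-t/8}$, some decoy is strictly cheaper than $H_i$. The query then has its null answer.

A value query on $S$ can change its answer only if $S$ contains no decoy. By (c), the complement of $S$ then meets more than $nt$ blocks, so $\Pr[H_i\subseteq S]\le e^{-t}$.

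A null run with at most $e^{t/16}$ queries therefore leaves the planting undetected with probability $1-o(1)$. By (a), its welfare is at most $1$. Finally, $e^{t/16}\ge2^{m^\delta}$ for $\delta=\varepsilon/7$. ∎

## 5 Submodular valuations

In this section all valuations are submodular and all queries are value queries. We first describe one step of the discount cascade. For an integer $L\ge2$ and $x,y\ge0$, define
$$\psi(x)=\begin{cases}e^{-x}&x\le1,\\ e^{-1}\max\{2-x,0\}&x\ge1,\end{cases}\qquad \Phi(x,y)=\min\{1-\psi(x)e^{-y},\ 1-e^{-L}\}.$$
The function $\psi$ is nonnegative, nonincreasing and convex, and $\psi(x)\le e^{-x}$. Hence
$$\Phi(x,y)=\Phi(0,x+y)\qquad\text{if }x\le1\text{ or }x+y\ge L.\tag{3}$$

Think of $x$ as an amount of hidden goods and $y$ as an amount of ordinary goods. Two hidden units reach the maximum value, whereas $L$ ordinary units are needed.

**Lemma 3.** *If $x(\cdot)$ and $y(\cdot)$ are submodular valuations, so is $S\mapsto\Phi(x(S),y(S))$.*

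*Proof.* Put $f(S)=\psi(x(S))$ and $g(S)=e^{-y(S)}$. A convex nonincreasing function of a monotone submodular function is supermodular. So $f$ and $g$ are nonnegative, nonincreasing and supermodular. Adding an item $j\notin S$ increases $1-fg$ by
$$\big(f(S)-f(S+j)\big)\,g(S)+f(S+j)\,\big(g(S)-g(S+j)\big).$$
All four factors are nonnegative and nonincreasing in $S$. Thus $1-fg$ is monotone and submodular, and it vanishes on $\emptyset$. Truncation at a positive constant preserves these properties. ∎

**Lemma 4 (Discount).** *Consider a CWE in which a buyer has valuation $\pi e^L\,\Phi(x(S),y(S))$, for some $\pi>0$, and holds $X$. Suppose that*

- *some collection of sold bundles has total price at most $\pi$, and its union $S$ has $x(S)\ge2$;*
- *$\Phi(x(X),y(X))=\Phi(0,x(X)+y(X))$.*

*Then the buyer pays at most $\pi$, and $x(X)+y(X)\ge L-1$.*

*Proof.* The set $S$ has the maximum value $\pi(e^L-1)$, so the buyer's utility is at least $\pi(e^L-2)$. His price is therefore at most $\pi$. With $z=x(X)+y(X)$, his value is at most $\pi e^L(1-e^{-z})$ and at least his utility. This gives $e^{L-z}\le2$, so $z\ge L-1$. ∎

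Both constructions below use an integer $k$ and the sequences
$$s_r=\big(k(L-1)\big)^r,\qquad \pi_r=(2k)^r.$$
Level $r$ of the cascade will have bundles of at least $s_r$ items at price at most $\pi_r$. Both markets also contain $m$ *consumers*, each with value $1$ for every nonempty set. Giving one item to each consumer has welfare $m$.

### 5.1 Deterministic algorithms

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and $C\ge1$, and let $m$ be sufficiently large. Suppose that a deterministic algorithm makes at most $m^C$ value queries and outputs a CWE on every submodular market with $m$ items and at most $2m$ buyers. Then on some such market its welfare is at most $\mathsf{OPT}/m^{1-\varepsilon}$.*

*Proof.* Put $N=\lceil m^{\varepsilon/4}\rceil$, $L=\lfloor\ln N\rfloor$ and $k=\lceil8(C+2)/\varepsilon\rceil$. Let $D$ be the least integer with $s_D>m$. Then $D=O(\log m/\log\log m)$, so $\pi_D=m^{o(1)}$.

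Besides the consumers, the null market has $2kN$ *dealers* of each level $r=1,\dots,D$, with valuation
$$\pi_re^L\,\Phi\big(0,\ |S|/(ks_{r-1})\big).$$
We claim that the output serves fewer than $2kN$ consumers. This proves the theorem, because the welfare is then at most $2kN(1+D\pi_De^L)=m^{\varepsilon/2+o(1)}$.

Suppose the claim fails. We show by induction that, for each $r\le D$, the output has $2kN$ bundles with at least $s_r$ items and price at most $\pi_r$. For $r=0$, take bundles of consumers.

Given such bundles for $r-1$, mark $s_{r-1}$ items in each and split the bundles into $2k$ groups of size $N$. Choose one bundle uniformly from each group, and let $H$ be the marked items of the chosen bundles. Define
$$x(S)=\frac{|S\cap H|}{ks_{r-1}},\qquad y(S)=\frac{|S\setminus H|}{ks_{r-1}},$$
and change the valuation of every level-$r$ dealer to $\pi_re^L\Phi(x(S),y(S))$. It is submodular by Lemma 3.

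The sum $x(S)+y(S)$ does not depend on $H$. If it is below $L$, then $kx(S)$ is a sum of independent $[0,1]$-valued variables with mean at most $kL/N$. By (1) and (3), the value of any fixed set changes with probability at most $(eL/N)^k\le m^{-C-2}$. The null run has at most $m^C+2m$ queries, so some choice of $H$ is undetected.

The output must be a CWE in this planted market too. The chosen bundles cost at most $2k\pi_{r-1}=\pi_r$, and their union has $x=2$. By Lemma 4, every level-$r$ dealer pays at most $\pi_r$ and holds at least $(L-1)ks_{r-1}=s_r$ items. This completes the induction. At $r=D$ it contradicts $s_D>m$. ∎

### 5.2 Randomized algorithms

The previous proof chooses the hidden set after seeing the output. To choose it in advance, we confine each dealer to a territory and hide a set of territories.

**Theorem 5.2.** *There is $\gamma>0$ such that the following holds for every $\varepsilon>0$ and infinitely many $m$. There is a distribution over submodular markets with $m$ items and $O(m)$ buyers, and a fixed allocation of welfare $m\ge(1-o(1))\mathsf{OPT}$, such that any randomized algorithm making at most $m^{\gamma\log\log m}$ value queries outputs a CWE of welfare at least $m^{2/3+\varepsilon}$ with probability $o(1)$.*

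*Proof.* Let $L$ be large, and put
$$D=L,\qquad k=L\lceil\ln^2L\rceil,\qquad N=96kL,\qquad \rho=2\pi_D/s_D,$$
$$R=\lceil2^D\ln(6/\rho)\rceil,\qquad m=\lceil RDN^De^L/\rho\rceil.$$
Then $1/\rho=L^{(1-o(1))L}$, $N^D=L^{(2+o(1))L}$ and $m=L^{(3+o(1))L}$. Consequently $\rho m=m^{2/3+o(1)}$ and $2^{k/2}=m^{\Theta(\log\log m)}$.

Take $R$ complete $N$-ary trees of height $D$. In each tree, every item will be assigned to one leaf. The *territory* of a node is the set of items assigned to the leaves in its subtree.

**Claim 2.** *There is an assignment with the following property. Whenever at least a $2^{-D}$ fraction of the leaves of every tree are marked, fewer than $\rho m$ items avoid all marked leaves.*

*Proof.* Assign the items uniformly and independently. For a fixed marking, an item avoids all marked leaves with probability at most $\exp(-R2^{-D})\le\rho/6$. By (1), at least $\rho m$ items do so with probability at most $2^{-\rho m}$. There are at most $2^{RN^D}$ markings, and $RN^D<\rho m$. ∎

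Fix this assignment. Draw $H\subseteq[N]$ by including each index independently with probability $1/(6L)$. The null market has $H=\emptyset$. Besides the consumers, there are two kinds of buyer.

- There are $m+1$ *resellers*, each with valuation $\rho\min\{|S|,s_D\}$.
- Each node of height $r\ge1$ has one *dealer*. If its children have territories $M_1,\dots,M_N$, his valuation is $\pi_re^L\Phi(x(S),y(S))$, where
$$x(S)=\frac1k\sum_{j\in H}\min\Big\{1,\frac{|S\cap M_j|}{s_{r-1}}\Big\}$$
and $y(S)$ is the same expression summed over $j\notin H$.

All these valuations are submodular, the dealers' by Lemma 3. Since $2k\le N$, the dealers contribute at most
$$R\sum_{r=1}^DN^{D-r}\pi_re^L\le RDN^De^L\le\rho m$$
to any allocation. The resellers also contribute at most $\rho m$. Consumers and resellers together obtain at most $1$ per item, so $m\le\mathsf{OPT}\le(1+\rho)m$.

Fix a null run of an algorithm that makes at most $2^{k/2}$ queries. If $x(S)+y(S)<L$, then $kx(S)$ has mean at most $k/6$. By (1) and (3), each query changes its answer with probability at most $2^{-k}$. So the planting is undetected with probability $1-o(1)$.

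Call a node of height $r$ *cheap* if some bundle of the output has price at most $\pi_r$ and contains at least $s_r$ items of the node's territory. This notion does not depend on $H$. If a node has at least $N/2$ cheap children, the number of them with index in $H$ has mean at least $8k$. There are at most $m$ internal nodes. By (2), with probability at least $1-me^{-k}$, every such node has at least $2k$ cheap children with index in $H$.

Assume that both events hold and that the output is a CWE of the planted market.

*A node with at least $N/2$ cheap children is cheap.* Let $r$ be its height, and take the bundles that witness $2k$ cheap children with index in $H$. They cost at most $2k\pi_{r-1}=\pi_r$, and their union has $x\ge2$. By Lemma 4, the node's dealer pays at most $\pi_r$, and his bundle has $x+y\ge L-1$. The children's territories are disjoint, so his bundle contains at least $(L-1)ks_{r-1}=s_r$ items of the node's territory.

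*No root is cheap.* Some reseller receives nothing. A bundle witnessing a cheap root would give him utility at least $\rho s_D-\pi_D>0$.

Descending from each root, we find that at least a $2^{-D}$ fraction of the leaves of every tree are not cheap. Mark these leaves. A consumer pays at most $1$, so an item held by a consumer makes its leaf cheap in every tree. By Claim 2, the consumers hold fewer than $\rho m$ items. The total welfare is therefore at most $3\rho m=m^{2/3+o(1)}$. ∎

## 6 Open Problems

First, do item-price demand queries suffice for a constant-factor CWE when valuations are submodular or subadditive? Section 3 relies on a few missing items destroying the value of a block, and Section 5 is proved only against value queries. Neither argument covers this case.

Second, Theorem 3.1 is tight in the exponent of $n$, but its number of items is a polynomial whose degree depends on $\varepsilon$. What is the best ratio as a function of $m$?

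Third, for submodular valuations and randomized value-query algorithms, the optimal exponent of $m$ lies between $1/3$ and $1$. Can randomization beat the grand bundle by a polynomial factor?

Finally, Theorem 3.1 shows that some queries must contain many large bundles. The algorithm of [11] also changes the partition as it runs. How many different partitions are needed for a constant approximation?
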